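# THE GAIN FROM SEQUENTIAL SAMPLING IN NORMAL AND BOUNDED-DENSITY ESTIMATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction

In 1951 Hodges and Lehmann [1] applied Wolfowitz's form [2] of the Cramér-Rao inequality to five classical problems. In each they found that the minimax risk is not lowered when a sample of size $n$ is replaced by a sequential sample of expected size at most $n$. Kiefer [3] obtained results of the same kind by invariance. Ibragimov and Khas'minskii [4] treated regular parametric families asymptotically, and Efromovich [5] found the sharp asymptotic answer for Sobolev classes. These results concern problems of special structure. They leave open how much sequential sampling can gain in general, and by what means.

The present paper takes up this question, for an arbitrary parameter set, in two cases. Case (I) is the estimation of a normal mean of any dimension, finite or infinite, with known covariance and squared error loss. In case (II) the observations have a bounded density, and the loss is a bounded excess risk satisfying a variance condition. This includes density estimation and bounded regression with squared error. Our inequalities contain a remainder of the order of the minimax value of a one-parameter problem, multiplied in case (II) by a logarithm. They are therefore informative in high-dimensional and nonparametric problems, where the remainder is negligible.

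In section 2 we show that an accuracy reached with any fixed positive probability can be reached with probability near one, from a sample larger by an arbitrarily small fraction. In section 3 we deduce the following statements, each valid up to the remainder and a factor arbitrarily close to one.

(a) At each parameter value, a sequential procedure does no better than a lottery among estimates of fixed size, in which the size has the distribution of the stopping time but is drawn independently of the data.

(b) When the criterion is risk plus linear cost of observation, sequential sampling divides the minimax value by at most **2**, whatever the parameter set. This is the criterion which Hodges and Lehmann doubted that their method could easily handle.

(c) When the expected sample size is bounded, sequential sampling divides the minimax risk by at most **4** on every star-shaped set in case (I), and so on every convex set. In either case, if the minimax risk for fixed size varies regularly with exponent $-\gamma$, $0\le\gamma<1$, the factor is asymptotically at most $(1+\gamma)^{1+\gamma}/\gamma^\gamma$.

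Section 4 treats three normal problems. The first shows that in case (I) none of the constants in (b) and (c) can be lowered. We do not know whether they are best possible in case (II). The second determines the gain, again up to the remainder, when a compact orthogonal group is transitive on the parameter set. The third is exact: for a real mean in a compact set with at least two points, a fixed sample of size $n\ge2$ is never minimax among procedures of expected size at most $n$.

Several of our tools are borrowed. Repeating an estimate on independent samples and choosing among the results is a standard device [6]. It would give our bounds with larger constants, because it multiplies the sample size. The main step here is to make all the repetitions from one sample. That step is related to the blowing-up lemma [7], to Marton's proof of it by relative entropy [8], and to the threshold theorem of Tillich and Zémor [9] for codes. In case (I) it rests on an inequality of Borell [10], which Liu, van Handel and Verdú [11] have used for converse coding theorems. Lemma 2 is the usual argument for selection on a held-out sample [12]. Our first problem combines the single-spike prior of sparse estimation (compare [13]) with the device, known in variable-length coding [14], of giving up at random.

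## 2. Improvement of an estimate from a slightly larger sample

Let $X_1,X_2,\dots$ be independent copies of a variable $X$ with distribution $P_\theta$, $\theta\in\Theta$. Let $L(\theta,a)\ge0$ be the loss of the action $a$. Sample and action spaces are standard Borel, and all functions are measurable. We assume one of the following.

(I) $X=\theta+Z$, where $\Theta$ is any subset of a Euclidean space or of $\ell_2$. The coordinates of $Z$ are independent centered normal variables with known variances in $(0,1]$, and $L(\theta,a)=|a-\theta|^2$.

(II) Each $P_\theta$ has a density $p_\theta\le B$ with respect to a known probability measure $\nu$. There are a known function $\ell(a,x)$ and functions $\ell_\theta(x)$ such that $Y_a=\ell(a,X)-\ell_\theta(X)$ satisfies

$$(2.1)\qquad E_\theta Y_a=L(\theta,a),\qquad |Y_a|\le1,\qquad E_\theta Y_a^2\le L(\theta,a).$$

In the following examples (2.1) holds after $\ell$ and $L$ are divided by the constant named. In each, $\ell_\theta$ is $\ell$ evaluated at the true value of the estimand.

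- For a density, with loss $\int(a-p_\theta)^2d\nu$ and $0\le a\le B$, take $\ell=\int a^2d\nu-2a(x)$ and the constant $16B^2$.
- For a probability vector on $B$ cells, with squared error, take $\ell=|a|^2-2a_x$ and the constant 16.
- For the regression of $y\in[0,1]$ on $w$, with joint density at most $B$, take $\ell=(y-a(w))^2$, $0\le a\le1$, and the constant 4.

A *procedure* $(N,\delta)$ consists of an almost surely finite stopping time $N\ge0$ and a terminal estimate $\delta$. Both may depend on an auxiliary uniform variable $U$. The risk is $r(\theta,\delta)=E_\theta L(\theta,\delta)$.

It is convenient to admit sample sizes which are not integers. In case (II) a *sample of size $t$* means $\lfloor t\rfloor$ observations. In case (I) it means one observation of $\theta+Z/\sqrt t$, which for integral $t$ is equivalent to $t$ observations. A normal sample of size $t_1+t_2$ can be split into independent samples of sizes $t_1$ and $t_2$, by adding and subtracting suitable multiples of an independent copy of $Z$.

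Let $R(t)$ be the minimax risk of randomized estimates of size $t$. It is nonincreasing in $t$. Put

$$(2.2)\qquad \Lambda(t)=1\ \text{ in case (I)},\qquad \Lambda(t)=\log(e+Bt)\ \text{ in case (II)}.$$

Throughout, $0<s\le1$. The letter $C$ denotes absolute constants, which do not depend on the dimension, on $\Theta$, or on the procedure.

**THEOREM 1.** *In cases (I) and (II), for every procedure $(N,\delta)$ and every $t>0$ there is an estimate $\delta^*$ of size $(1+s)t$ with the following property. For all $\theta$ and all $\epsilon\ge0$ such that $\alpha=P_\theta\{N\le t,\ L(\theta,\delta)\le\epsilon\}$ is positive,*

$$(2.3)\qquad E_\theta\big[L(\theta,\delta^*)-(1+s)\epsilon\big]^+\le\frac{C\Lambda(t)}{s^4t}\log\frac e\alpha .$$

**PROOF.** In case (II) the loss is at most 1, so there we may assume $st\ge4$. Divide the sample into a first part of size $(1+s/2)t$ and an independent second part of size $k\ge st/4$. Let $m=\lfloor t\rfloor$.

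Lemma 1 below gives a randomized rule which makes an artificial sample $(U,X_1',\dots,X_m')$ from the first part. Let $g$ be the conditional probability, given the first part, that the procedure applied to the artificial sample stops within $m$ steps with loss at most $\epsilon$. The lemma states that

$$(2.4)\qquad E_\theta\log\frac1g\le\frac{C\Lambda(t)}{s^2}\log\frac e\alpha .$$

Make infinitely many artificial samples, independently given the first part. Let $a_j$ be the estimate which the procedure gives on the $j$th of them, or a fixed action if it does not stop within $m$ steps. By lemma 2 below, the second part can be used to choose a member $\delta^*$ of this list so that, for every $j$,

$$(2.5)\qquad E_\theta\Big(\big[L(\theta,\delta^*)-(1+s)L(\theta,a_j)\big]^+\,\Big|\,a_1,a_2,\dots\Big)\le\frac{C\log(j+1)}{sk}.$$

Neither construction involves $\theta$ or $\epsilon$.

Let $J$ be the first index with $L(\theta,a_J)\le\epsilon$. Given the first part, $J$ has mean at most $1/g$. By Jensen's inequality, $E_\theta\log(J+1)\le\log2+E_\theta\log(1/g)$. Taking $j=J$ in (2.5) and using (2.4), we obtain (2.3).

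**COROLLARY 1.** *There is an estimate $\delta^*$ of size $(1+s)t$ such that, for every $\theta$ and every event $A\subset\{N\le t\}$ of probability $\alpha>0$,*

$$(2.6)\qquad r(\theta,\delta^*)\le(1+s)E_\theta\big[L(\theta,\delta)\mid A\big]+\frac{C\Lambda(t)}{s^5t}\log\frac e\alpha .$$

**PROOF.** Let $\epsilon=(1+s/3)E_\theta[L\mid A]$. By Markov's inequality, $P_\theta(A,\ L\le\epsilon)\ge\alpha s/4$. Apply theorem 1 with $s/3$ in place of $s$.

We say that $R$ *has exponent* $\gamma$ if it is eventually finite and positive, and $R(xt)/R(t)\to x^{-\gamma}$ as $t\to\infty$ for every $x>0$. When $\gamma<1$, this implies $\Lambda(t)/t=o(R(t))$.

**COROLLARY 2.** *Suppose that $R$ has exponent $\gamma\in[0,1)$, and let $0<\eta<1$. There are estimates of size $n$ for which*
$$\sup_\theta P_\theta\{L>(1+\eta)R(n)\}\to0 .$$
*On the other hand there is a $b>0$ such that, for large $n$, every estimate of size $n$ satisfies*
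$$\inf_\theta P_\theta\{L\le(1-\eta)R(n)\}\le\exp\{-b\,nR(n)/\Lambda(n)\}.$$

**PROOF.** Fix $s$ small in terms of $\eta$, and let $m=\lfloor n/(1+s)\rfloor$. Take an estimate of size $m$ with maximum risk at most $(1+s)R(m)$. Its loss is at most $(1+s)^2R(m)$ with probability at least $s/2$. Theorem 1 gives an estimate of size $n$ with $E_\theta[L-(1+s)^3R(m)]^+=o(R(n))$ uniformly in $\theta$. The first assertion follows by Markov's inequality.

If the infimum in the second assertion is $\alpha>0$, theorem 1 gives
$$R((1+s)n)\le(1+s)(1-\eta)R(n)+\frac{C\Lambda(n)}{s^4n}\log\frac e\alpha .$$
The left side is asymptotic to $(1+s)^{-\gamma}R(n)$. Hence the last term exceeds a positive multiple of $R(n)$, which is the assertion.

**Remarks.** (i) Under the hypothesis of corollary 2, the sharp constant for the expected loss is also the sharp constant for every quantile of the loss, even when its value is unknown. For ellipsoids, results of this kind are due to Tsybakov [15].

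(ii) Theorem 1 asserts only the existence of $\delta^*$. The construction is not meant for computation, and the powers of $s$ have not been optimized.

It remains to establish (2.4) and (2.5).

**LEMMA 1.** *Let $m=\lfloor t\rfloor$, and in case (II) let $st\ge4$. There is a randomized rule, not depending on $\theta$, which makes $(U,X_1',\dots,X_m')$ from a sample of size $(1+s/2)t$ and has the following property. If $P_\theta\{(U,X_1,\dots,X_m)\in A\}=\alpha>0$, then the conditional probability $g$ that $(U,X_1',\dots,X_m')\in A$, given the real sample, satisfies (2.4).*

**PROOF.** *Case (I).* Add independent normal noise to the real sample so as to reduce its size to $t$. Split off $m$ observations of size 1, and draw $U$.

Let $\xi$ and $\xi'$ be the standardized errors before and after the noise is added. They are standard normal sequences whose corresponding coordinates have correlation $\rho=(1+s/2)^{-1/2}$. Borell's reverse hypercontractive inequality [10] states that for such a pair, and for any $f\ge0$,
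$$E\log E[f(\xi')\mid\xi]\ge\frac1p\log Ef(\xi')^p,\qquad p=1-\rho^2 .$$
Take for $f$ the conditional probability of $A$ given $\xi'$. Then $Ef^p\ge Ef=\alpha$ and $p\ge s/3$. Hence $E\log(1/g)\le(3/s)\log(1/\alpha)$.

*Case (II).* Put $\kappa=s/8$. The number $M$ of real observations is at least $(1+2\kappa)m$. Write them in a row, and extend the row when necessary by independent draws from $\nu$. Draw $U$, and then obtain $X_1',\dots,X_m'$ in $m$ stages. At each stage, with probability $1/(2m)$, *insert* a new draw from $\nu$. Otherwise read the unread entries of the row in order, keeping each with probability $1/(1+\kappa)$, until one is kept. This is the rule of the lemma.

We compare it with a *guided* rule, which uses $P=P_\theta$ and $A$ and serves only in the proof. Let $Q$ be the conditional distribution of $(U,X_1,\dots,X_m)$ given $A$. The guided rule extends the row by draws from $P$. It draws $U$ from its $Q$-marginal, whose relative entropy with respect to the uniform distribution we call $D_0$.

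At stage $i$, let $u$ be the $P$-density of the $Q$-conditional distribution of the $i$th observation, given the values so far produced. Put $D_i=\int u\log u\,dP$. Define
$$w=(u-1-\kappa)^+\quad\text{if }\int(u-1-\kappa)^+dP\le\kappa,\qquad w=u\quad\text{otherwise},$$
and let $v=u-w$ and $\omega=\int w\,dP$. With probability $\omega$ the guided rule inserts a point with $P$-density $w/\omega$. Otherwise it reads the row, keeping an entry $x$ with probability $v(x)/(1+\kappa)$, until one is kept.

The unread entries are independent of the past and have distribution $P$. Thus $X_i'$ has conditional density $w+v=u$. The guided output therefore has distribution $Q$, and by the chain rule for relative entropy,

$$(2.7)\qquad D_0+\sum_{i=1}^mED_i=\log\frac1\alpha .$$

Let $H$ be the relative entropy of the guided rule with respect to the actual one, each regarded as a joint distribution of the real sample and of all random choices made. The real sample has the same distribution under both. Given the real sample, the output lies in $A$ with probability 1 under the guided rule and with probability $g$ under the actual one. Consequently

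$$(2.8)\qquad E\log\frac1g\le H .$$

By the chain rule, $H$ is the expected sum, under the guided rule, of the conditional relative entropies of the successive choices. The choice of $U$ contributes $D_0$. To bound the others, write $D_i=\int\psi(u)\,dP$, where $\psi(u)=u\log u-u+1\ge(\sqrt u-1)^2$. For $u\ge1+\kappa$ we have $u-1\le6\psi(u)/\kappa$, and so $u\log u\le7\psi(u)/\kappa$. For either definition of $w$ it follows that
$$\omega\le\frac{6D_i}{\kappa^2},\qquad\int w\log w\,dP\le\frac{7D_i}\kappa .$$

The decision whether to insert at stage $i$, together with the inserted point, contributes
$$\int w\log(2m\,wp_\theta)\,dP+(1-\omega)\log\frac{1-\omega}{1-1/(2m)}\le\frac{6D_i}{\kappa^2}\log(2mB)+\frac{7D_i}\kappa+\frac1m .$$

Next let $G_i$ be the number of entries read at stage $i$. Under the second definition of $w$ it is zero. Under the first, it is zero with probability $\omega\le\kappa$, and is otherwise geometric with parameter $(1-\omega)/(1+\kappa)$. Its conditional mean is then $1+\kappa$, and its conditional variance is
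$$(1+\kappa)^2\,\frac{1+\omega}{1-\omega}-(1+\kappa)\le11\kappa .$$
The relative entropy of a coin with probability $q$ with respect to one with probability $q_0$ is at most $(q-q_0)^2/[q_0(1-q_0)]$. Since here $v=\min(u,1+\kappa)$, the decision whether to keep $x$ contributes at most $(v(x)-1)^2/\kappa\le6\psi(u(x))/\kappa$. By Wald's identity, these decisions contribute at most $12D_i/\kappa$ in conditional expectation at stage $i$.

Finally, each entry drawn beyond the $M$th contributes $\int\log p_\theta\,dP\le\log B$. The total number read is at most $(1+\kappa)m+T$, where $T$ is a sum of martingale differences with $ET^2\le11\kappa m$. The expected number of such entries is therefore at most
$$E(T-\kappa m)^+\le\frac{ET^2}{4\kappa m}\le3 .$$

Adding the contributions and using (2.7), we find
$$H\le C\kappa^{-2}\log(2mB)\log(1/\alpha)+1+3\log B .$$
With (2.8), this proves (2.4).

**LEMMA 2.** *Given actions $a_1,a_2,\dots$ and a sample of size $k$, integral in case (II), one can choose $\delta^*$ among the $a_j$ so that (2.5) holds for all $\theta$ and $j$.*

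**PROOF.** Write $L_j=L(\theta,a_j)$. In case (I) let $W_j=|a_j|^2-2\langle a_j,Y\rangle$, where $Y$ is the sample; the series for the inner product converges almost surely. In case (II) let $W_j$ be the sample average of $\ell(a_j,\cdot)$.

In both cases $W_j=L_j+\zeta_j+W$, where $W$ does not depend on $j$ and
$$Ee^{\pm\beta\zeta_j}\le\exp(2\beta^2L_j/k),\qquad0\le\beta\le k .$$
Indeed, in case (I) $\zeta_j$ is centered normal with variance at most $4L_j/k$. In case (II) we use (2.1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$.

Take $\eta=s/3$, $\beta=\eta k/2$ and $\pi_j=2\beta^{-1}\log(j+1)$, and put
$$\zeta=\sup_j\big(|\zeta_j|-\eta L_j-\pi_j\big)^+ .$$
Markov's inequality and summation over $j$ give $P(\beta\zeta>x)\le2e^{-x}$, so $E\zeta\le2/\beta$. In particular $W_j+\pi_j$ is almost surely bounded below.

Let $\delta^*$ be the first $a_i$ for which $W_i+\pi_i$ is within $1/\beta$ of the infimum. Then for every $j$,
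$$(1-\eta)L(\theta,\delta^*)\le(1+\eta)L_j+2\pi_j+2\zeta+1/\beta .$$
Since $(1+\eta)/(1-\eta)\le1+s$, (2.5) follows.

## 3. Comparison of sequential procedures with estimates of fixed size

A stopping rule might be useful in two ways. The distribution of $N$ can be adapted to $\theta$. Also, for a given $\theta$, sampling can be cut short when the observations happen to be favorable. We show first that the second of these is worth no more than a remainder.

**THEOREM 2.** *In cases (I) and (II), let $(N,\delta)$ be a procedure and let $h>0$. There are sizes $\phi(j)\le(1+s)\max(j,h)$, and estimates $\delta_j$ of size $\phi(j)$, none depending on $\theta$, such that for every $\theta$,*

$$(3.1)\qquad\sum_{j\ge0}P_\theta(N=j)\,r(\theta,\delta_j)\le(1+s)\,r(\theta,\delta)+\frac{C\Lambda(h)}{s^6h}.$$

**PROOF.** Let $\sigma=s/3$ and $t_i=h(1+\sigma)^i$. Divide the values of $N$ into the blocks $[0,t_0]$ and $(t_{i-1},t_i]$, $i\ge1$. For $j$ in the $i$th block, let $\delta_j$ be the estimate of corollary 1 for $t_i$ and $\sigma$. Its size is $\phi(j)=(1+\sigma)t_i\le(1+s)\max(j,h)$.

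Apply (2.6) to the event that $N$ falls in the $i$th block, multiply by the probability $\alpha_i$ of that event, and sum over $i$. Since $\alpha_i\log(e/\alpha_i)\le1$, the remainders add up to at most $C\sigma^{-5}\sum_i\Lambda(t_i)/t_i$. Since $\Lambda(t_i)\le\Lambda(h)+i\sigma$, the last sum is at most $C\Lambda(h)/(\sigma h)$.

We turn to the two definitions of a minimax sequential procedure distinguished in [1]. Under the first, each observation costs $c$, and the values to be compared are

$$(3.2)\qquad V(c)=\inf_{(N,\delta)}\sup_\theta\big[r(\theta,\delta)+cE_\theta N\big],\qquad V_0(c)=\inf_{m=0,1,\dots}\big[R(m)+cm\big].$$

**THEOREM 3.** *In cases (I) and (II), for every parameter set and every $0<c\le1$,*

$$(3.3)\qquad V(c)\le V_0(c)\le(2+s)V(c)+Cs^{-5}\Lambda(c^{-1/2})\sqrt c .$$

**PROOF.** The first inequality is obvious. Suppose that $E_\theta(L+cN)\le v<\infty$ for all $\theta$, and let $\sigma=s/6$. By Markov's inequality, for every $\theta$ we have $L+cN\le(1+\sigma)v$ with probability at least $\sigma/2$.

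Apply theorem 1 with $\sigma$ in place of $s$, and with
$$\epsilon=(1+\sigma)v,\qquad t=\max\{(1+\sigma)v/c,\ c^{-1/2}\}.$$
Since $\Lambda(t)/t$ decreases, we obtain
$$R((1+\sigma)t)\le(1+\sigma)^2v+C\sigma^{-5}\Lambda(c^{-1/2})\sqrt c .$$
The cost of $\lceil(1+\sigma)t\rceil$ observations is at most $(1+\sigma)^2v+3\sqrt c$. Add the two bounds, note that $2(1+\sigma)^2\le2+s$, and let $v$ decrease to $V(c)$.

Under the second definition the sample size is restricted, and the value to be compared with $R(n)$ is

$$(3.4)\qquad S(n)=\inf\Big\{\sup_\theta r(\theta,\delta):\ E_\theta N\le n\text{ for all }\theta\Big\},\qquad n=1,2,\dots$$

Clearly $S(n)\le R(n)$.

**THEOREM 4.** *In cases (I) and (II), for every parameter set and every $t>n$,*

$$(3.5)\qquad\Big(1-\frac nt\Big)R\big((1+s)t\big)\le(1+s)S(n)+\frac{C\Lambda(t)}{s^5t}.$$

**PROOF.** If $E_\theta N\le n$, the event $A=\{N\le t\}$ has probability $\alpha\ge1-n/t$. Multiplying (2.6) by $\alpha$ gives
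$$(1-n/t)\,r(\theta,\delta^*)\le(1+s)\,r(\theta,\delta)+C\Lambda(t)/(s^5t).$$
Take the supremum over $\theta$, and then the infimum over procedures.

**COROLLARY 3.** *In case (I), if $\Theta$ is star-shaped about one of its points, then*

$$(3.6)\qquad S(n)\le R(n)\le(4+s)S(n)+\frac C{s^5n}.$$

**PROOF.** Take the center to be 0, and let $t\ge n$. A sample of size $n$ for $\theta$, multiplied by $\sqrt{n/t}$, is a sample of size $t$ for $\sqrt{n/t}\,\theta\in\Theta$. Hence $R(n)\le(t/n)R(t)$. In particular $R(n)\le2(1+\sigma)R(2(1+\sigma)n)$, where $\sigma=s/12$. Now use (3.5) with $t=2n$ and with $\sigma$ in place of $s$.

**COROLLARY 4.** *In cases (I) and (II), if $R$ has exponent $\gamma\in[0,1)$, then*

$$(3.7)\qquad\limsup_{n\to\infty}\frac{R(n)}{S(n)}\le K_\gamma=\frac{(1+\gamma)^{1+\gamma}}{\gamma^\gamma},\qquad K_0=1 .$$

**PROOF.** Put $t=n/x$ in (3.5), where $0<x<1$. Divide by $R(n)$, let $n\to\infty$, and then let $s\to0$. This gives $\liminf S(n)/R(n)\ge(1-x)x^\gamma$. The supremum of the right side is $1/K_\gamma$.

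**Remarks.** (i) When the minimax risk varies slowly, as it does for logarithmic rates, corollary 4 shows that the fixed sample is asymptotically minimax. As $\gamma$ increases to 1, $K_\gamma$ increases to 4.

(ii) The remainder cannot be omitted from (3.3). Consider two normal means at distance $a$, with unit variance, and let $c\to0$. Then $V_0(c)\sim8a^{-2}c\log(1/c)$, while the sequential probability ratio test [16] attains asymptotically one quarter of this. We do not know whether the remainder can be omitted from (3.6).

(iii) Only the decision to stop is sequential here. Procedures which also choose the coordinates to be observed, as in [17], are not covered.

## 4. Three normal problems

In this section we are in case (I), with unit variances.

*Problem 1.* Let $0<\gamma<1$, and let $e_0,e_1,\dots$ be the unit vectors of $\ell_2$. For $0<a\le1$ put $\tau(a)=a^{-2/\gamma}$ and $p(a)=\lfloor\exp\{a^2\tau(a)/2\}\rfloor$, and let

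$$(4.1)\qquad\Theta=\{0\}\cup\{a(e_0+e_i):\ 0<a\le1,\ 1\le i\le p(a)\}.$$

Since $p$ is nonincreasing, $\Theta$ is star-shaped. The amplitude $a$ is quickly learned from the zeroth coordinate, while the position $i$ stays hidden until about $\tau(a)$ observations have been taken.

**THEOREM 5.** *For the set (4.1), as $t,n\to\infty$ and $c\to0$,*

$$(4.2)\qquad R(t)\sim t^{-\gamma},\qquad S(n)\sim n^{-\gamma}/K_\gamma,$$

$$(4.3)\qquad V_0(c)\sim K_\gamma^{1/(1+\gamma)}c^{\gamma/(1+\gamma)},\qquad V(c)\le(1+o(1))\,c^{\gamma/(1+\gamma)}.$$

*Consequently, in case (I), the constants 2 in (3.3), 4 in (3.6), and $K_\gamma$ in (3.7) cannot be replaced by smaller ones.*

**PROOF.** Fix $\eta>0$. To bound $R(t)$ from below, choose $a$ with $\tau(a)=(1+\eta)t$, and give $i$ the uniform distribution on $1,\dots,p(a)$. Put $\mu=a\sqrt t$. Then $\mu\to\infty$ and $\log p(a)\sim(1+\eta)\mu^2/2$.

Multiply the sample by $\sqrt t$. Its $i$th coordinate is less than $\mu+\sqrt\mu$ with probability tending to one. The number of the other $p(a)-1$ coordinates which exceed $\mu+\sqrt\mu$ is binomial, with mean tending to infinity. Hence the posterior probability $w_i$ of the true position tends to zero in probability. The Bayes risk is $a^2(1-E\sum_jw_j^2)=a^2(1-Ew_i)$. Thus
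$$R(t)\ge(1-o(1))\,[(1+\eta)t]^{-\gamma}.$$

For the upper bounds, let $n$ be a large real number and let $\Delta=n^{-(1+\gamma)/4}$, so that $\Delta^2=o(n^{-\gamma})$. Take $\lceil\eta n\rceil$ observations. Subtract $\Delta$ from the mean of their zeroth coordinates, and truncate the result to $[0,1]$. Call this number $b$, and put $T=\tau(b)$, with $T=\infty$ if $b=0$.

Except with probability at most $2\exp(-\eta n^{(1-\gamma)/2}/2)$, we have $a-2\Delta\le b\le a$. All losses below are bounded, so the exceptional event adds $o(n^{-\gamma})$ to the risk, uniformly in $\theta$. We disregard it in computing losses. There are now two courses.

We may *give up*, and estimate $\theta$ by $be_0$. Since $b^2=T^{-\gamma}$, the loss is at most
$$(b+2\Delta)^2+4\Delta^2\le(1+\eta)T^{-\gamma}+o(n^{-\gamma}).$$

Or, if $T<\infty$, we may *continue* with $m=\lceil(1+\eta)T+\eta n\rceil$ new observations. We then find the coordinate $j\in\{1,\dots,p(b)\}$ with the largest mean, and estimate $\theta$ by $b(e_0+e_j)$. The true position is among those examined, because $p(a)\le p(b)$. With $\mu=b\sqrt m$ we have
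$$\log p(b)\le\frac{\mu^2}{2(1+\eta)},\qquad\mu^2\ge m^{1-\gamma}\ge(\eta n)^{1-\gamma}.$$
Compare the standardized means with the level $\mu/\sqrt{1+\eta/2}$. The normal tail bound shows that $j\ne i$ with probability at most $2e^{-\beta\mu^2}$, where $\beta>0$ depends only on $\eta$. If $j=i$ the loss is at most $8\Delta^2$. The expected loss on continuing is therefore $o(n^{-\gamma})$, uniformly in $\theta$ and $T$.

Suppose first that we continue exactly when $T\le n$. At most $(1+3\eta)n+2$ observations are used, and the risk is at most $(1+\eta+o(1))n^{-\gamma}$. Since $\eta$ is arbitrary, this and the lower bound give $R(t)\sim t^{-\gamma}$. Minimizing $t^{-\gamma}+ct$ then gives the first part of (4.3).

Use the same procedure with $n=c^{-1/(1+\gamma)}$, so that $cn=n^{-\gamma}$. On giving up, loss plus cost is at most $(1+2\eta+o(1))n^{-\gamma}$. On continuing, its expectation is at most $(1+3\eta+o(1))n^{-\gamma}$. This gives the second part of (4.3).

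Suppose next that we continue with probability $\min(1,n/T)$. Whatever the value of $T$, the conditional expected sample size is at most $(1+3\eta)n+2$. The risk is at most
$$(1+\eta)\max_{T\ge n}\Big(1-\frac nT\Big)T^{-\gamma}+o(n^{-\gamma})=(1+\eta+o(1))\,\frac{n^{-\gamma}}{K_\gamma}.$$
Together with corollary 4, this completes (4.2) and shows that (3.7) is attained.

For fixed $\gamma<1$ and $s$, the remainders in (3.3) and (3.6) are of smaller order than $V_0(c)$ and $R(n)$. As $\gamma\to1$, we have $K_\gamma\to4$ and $K_\gamma^{1/(1+\gamma)}\to2$. The last assertion follows.

*Problem 2.* In problem 1 the statistician learns how difficult the problem is, and acts accordingly. Suppose instead that symmetry makes all parameter values equally difficult. Let $\bar R(x)$ be the infimum of $ER(T)$ over random integers $T\ge0$ with $ET\le x$. This risk is guaranteed by drawing the sample size by lot before any observation is made.

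**THEOREM 6.** *Let $\Theta$ be an orbit of a compact group of orthogonal transformations of a Euclidean space. Then for $h>0$ and $0<c\le1$,*

$$(4.4)\qquad S(n)\le\bar R(n),\qquad\bar R\big((1+s)(n+h)+1\big)\le(1+s)S(n)+\frac C{s^6h},$$

$$(4.5)\qquad V_0(c)\le(1+s)V(c)+Cs^{-6}\sqrt c .$$

**PROOF.** The first inequality is clear. Given a procedure, transform all the observations by one Haar-distributed element of the group, apply the procedure, and transform the estimate back. The joint distribution of $N$ and the loss is then the same for every $\theta$. The risk and the expected sample size are replaced by their averages over the invariant distribution on $\Theta$. We may therefore confine attention to such procedures.

The same device shows that every estimate of size $t$ has average risk at least $R(t)$. Averaging (3.1) over $\Theta$, and writing $T=\lceil\phi(N)\rceil$, we find
$$ER(T)\le(1+s)\,r(\theta,\delta)+\frac C{s^6h},\qquad ET\le(1+s)(E_\theta N+h)+1 .$$
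This gives (4.4). Since $V_0(c)\le E[R(T)+cT]$, the choice $h=c^{-1/2}$ gives (4.5).

*Problem 3.* Finally let $\theta$ be real. When $\Theta$ is the whole line, Hodges and Lehmann proved that $S(n)=R(n)$, and their differential inequality gives the same for a half-line. The next theorem shows that for $n\ge2$ this equality fails on every compact interval of positive length.

**THEOREM 7.** *If $\Theta$ is a compact set of real numbers with at least two points, and $n\ge2$, then $S(n)<R(n)$.*

**PROOF.** We have $R(n)>0$. There is a minimax estimate $\delta_0$ of size $n$ with values in the convex hull of $\Theta$ [18]. Since $\delta_0$ is bounded, its risk is analytic on the line and tends to infinity with $|\theta|$. Hence the set $F$ of points of $\Theta$ at which this risk equals $R(n)$ is finite.

Consider the procedures with values in the convex hull of $\Theta$, with $N\le n+1$, and with $E_\theta N=n$ for all $\theta$. Their risk functions are continuous and form a convex set. Suppose that one of them has risk less than $R(n)$ throughout $F$. Using it with a sufficiently small probability, and using $\delta_0$ otherwise, we obtain a maximum risk less than $R(n)$, and the theorem is proved.

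If there is no such procedure, a separating hyperplane gives a prior on $F$ under which every procedure of the class has average risk at least $R(n)$. A procedure of fixed size $n$ is then Bayes in the class. The prior has at least two atoms, since $R(n)>0$. We derive a contradiction.

Let the atoms be $\theta_1>\theta_2>\cdots$, and put $a=\theta_1-\theta_2$. Let $w_l$ be their posterior probabilities after $n-1$ observations with sum $x$. As $x\to\infty$, we have $w_1\to1$, and $w_l/w_2\to0$ for $l\ge3$.

Let $M_j$ be the posterior mean after $j$ further observations. Given $x$, its expected loss is $E(\theta-\theta_1)^2-E(M_j-\theta_1)^2$. If $Q_l$ is the likelihood ratio of $\theta_l$ to $\theta_1$ for those $j$ observations, then

$$(4.6)\qquad E(M_j-\theta_1)^2=E_{\theta_1}\frac{\big[\sum_lw_l(\theta_1-\theta_l)Q_l\big]^2}{\sum_lw_lQ_l}\sim w_2^2a^2e^{ja^2}\qquad(x\to\infty).$$

The last step follows by dominated convergence, since the denominator is at least $w_1$.

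Now $(1+e^{2a^2})/2>e^{a^2}$. Hence, for all sufficiently large $x$, taking zero or two further observations with probability one half each gives a smaller expected loss than taking exactly one. Make this change for those values of $x$ only. The resulting procedure belongs to the class, and its average risk is smaller than that of every estimate of fixed size $n$. This is the required contradiction.
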